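# A Polynomial-Time Clustering Algorithm for Every Non-Gaussian Elliptical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering $K$ Gaussian groups with an unknown common covariance in dimension $m$ is believed to require super-polynomial time, even when the centers are collinear and far apart. We prove that, among elliptical distributions, this obstacle is specific to the Gaussian one. Suppose that the noise is at distance $\delta$ from Gaussian and that the centers span at most a fixed fraction of the dimensions. Then the common scatter matrix can be estimated to relative accuracy $\varepsilon$ with time and sample size polynomial in $m$, $K$, $1/\delta$, $1/\varepsilon$ and the logarithmic size of the parameters. The radial law is unknown and need not have a finite mean, and neither separation nor a minimal cluster weight is assumed. We deduce polynomial-time algorithms for Fisher's discriminant projection without labels and for clustering separated groups. Estimating the scatter matrix requires $e^{\Omega(\sqrt K)}$ observations if the noise may be Gaussian, or if its scale may depend on the cluster.

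## 1 Introduction

Most clustering methods compare observations through a distance. When the groups are elongated, the appropriate one is the Mahalanobis distance of the within-cluster scatter matrix. This matrix is easy to estimate given the labels, and the labels are much easier to find given the matrix. The Expectation-Maximization (EM) algorithm alternates between the two tasks, with no general guarantee of reaching the solution.

For Gaussian mixtures, there is strong evidence that no efficient method can always succeed:

- Statistical query algorithms need complexity $m^{\Omega(K)}$ to learn $K$ well-separated components with collinear centers and a common covariance, the "parallel pancakes" (Diakonikolas et al., 2017). With equal weights they still need $m^{\Omega(\log K)}$ (Diakonikolas et al., 2025).
- Under standard lattice assumptions, no polynomial-time algorithm learns such mixtures (Bruna et al., 2021; Gupte et al., 2022).
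- Without separation, parameter estimation needs a sample size exponential in $K$ (Moitra and Valiant, 2010).

Two strategies have been followed. The first accepts a growing exponent. For a common Gaussian covariance and minimal weight $w$, Anderson et al. (2024) cluster in time $m^{O(\log^2(1/w))}f(1/w)$, with $f$ triply exponential. Chen and Kalavasis (2026) estimate the density of a general Gaussian mixture with an exponent polynomial in $1/w$. Bakshi and Kothari (2020) cover some non-Gaussian laws, including affine images of the uniform law on a sphere, with an exponent polynomial in $K$.

The second strategy restricts the instances. Brubaker and Vempala (2008) need centers that are well spread in $K-1$ directions. Invariant coordinate selection finds the discriminant subspace of an elliptical mixture unless certain eigenvalues coincide (Tyler et al., 2009; Becquart et al., 2024). Wang et al. (2020) treat two balanced elliptical clusters. Kalavasis et al. (2026) obtain time polynomial in $m$ and $K$ for a known noise law whose characteristic function decays slowly.

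Our starting point is the model of Roizman et al. (2019), in which every observation is elliptical with its own unknown scale. They treat these scales as nuisance parameters, and observe that a high dimension makes them easier to estimate. Feng and Zhuang (2026) and Teng et al. (2026) develop likelihood-based methods for the version with a common scatter matrix and an unknown generator. To our knowledge, no algorithm polynomial in both $m$ and $K$ was known for that version, even with Student noise.

We show that varying scales, and more generally any departure from the Gaussian generator, make the problem tractable. The positive results hold whenever $m\ge24(K+1)$. They also hold for arbitrarily large $K$ if the centers span at most $m/24-2$ dimensions.

1. The scatter matrix can be learned in polynomial time, whatever the overlap and the weights of the clusters. This is the main result, Proposition 2.
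2. Fisher's discriminant projection can be learned without labels, and separated clusters can be recovered, in polynomial time (Proposition 3).
3. Scatter estimation needs super-polynomially many observations for Gaussian noise, and for Student noise with cluster-dependent scales (Proposition 4).

Several tools come from earlier work. A noise eigenvalue of high multiplicity underlies invariant coordinate selection. Hessians of characteristic functions were used for source separation by Yeredor (2000) and Goyal et al. (2014). Our preconditioning follows Tyler (1987) and Forster (2002), applied to differences as in Dümbgen (1998). The main new ingredient is an exact way to read the Mahalanobis norm from a median eigenvalue, in which the centers cancel.

Section 2 contains the model, the results and the algorithm. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

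## 2 Model and Theoretical Guarantees

We observe independent copies of
$$
x=\mu_Z+R\,\Sigma^{1/2}u\in\mathbb R^m. \tag{1}
$$
Here $Z\in\{1,\dots,K\}$ has probabilities $\pi_k$, the radius $R$ is positive, and $u$ is uniform on the unit sphere. These three variables are independent. The scatter matrix is normalized by $\operatorname{tr}\Sigma=m$. The $\pi_k$, the $\mu_k$, $\Sigma$ and the law of $R$ are all unknown.

Let $V$ be the span of the differences $\mu_j-\mu_k$. Let $\xi=Ru_1$ be the standardized one-dimensional noise, and put $\chi(s)=E\cos(s\xi)$. The algorithm receives $K$, an integer $r\ge1$, and numbers $\delta\in(0,1)$ and $b\ge1$ such that:

- **(A1)** $\dim V\le r$ and $m\ge24(r+2)$.
- **(A2)** $\sup_s|\chi(s)-e^{-\sigma^2s^2/2}|\ge\delta$ for every $\sigma\ge0$.
- **(A3)** $E|\log R|\le b$, $\ \Sigma\succeq e^{-b}I$, and $|\mu_k|\le e^b$ for all $k$.

Assumption (A3) plays the role of a bound on the input length. It allows exponentially ill-conditioned clusters.

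The model relates to that of Roizman et al. (2019) as follows.

1. A common unknown generator, with independent identically distributed scales, is a case of (1).
2. Each observation may have its own generator and scale, provided that they do not depend on its label. Indeed, $n$ draws with replacement from $n^2/\varepsilon$ such observations are distinct with probability at least $1-\varepsilon$. They are therefore within $\varepsilon$, in total variation, of a sample from (1) with the averaged radial law. The assumptions then concern that law.
3. Scales that depend on the label are excluded. Section 2.4 shows why.

We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, and $\operatorname{med}(M)=\lambda_{\lceil p/2\rceil}(M)$ for a symmetric $p\times p$ matrix. Running times count operations on real numbers, including elementary functions, eigendecompositions and random draws. For a target accuracy $\varepsilon\in(0,1/2)$, put
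$$P=\frac{mKb}{\delta\varepsilon}.$$
All exponents denoted $O(1)$ are absolute constants.

### 2.1 An Exact Identity for the Scatter Matrix

The mechanism is easiest to see when fourth moments exist.

**Proposition 1.** *Assume (A1), $\Sigma\succ0$ and $ER^4<\infty$. Let $\kappa$ be the excess kurtosis of $\xi$ and $C_x$ the covariance of $x$. Define the symmetric matrix $Q(t)$ by $v^TQ(t)v=\operatorname{cum}(t^Tx,t^Tx,v^Tx,v^Tx)$. Then, for every $t$,*
$$
\operatorname{med}\big(C_x^{-1/2}Q(t)\,C_x^{-1/2}\big)=\frac{\kappa\,E\xi^2}{3}\;t^T\Sigma t .
$$

*Proof.* Given in Appendix A.1.

The identity holds even for $t\in V$, where ordinary variances confound the noise with the spread of the centers. It determines $\Sigma$ whenever $\kappa\ne0$.

### 2.2 The Whitening Step: Learning the Scatter Matrix

The main result needs neither fourth moments nor a nonzero kurtosis.

**Proposition 2.** *Under (A1)–(A3), Algorithm 1 uses $P^{O(1)}$ observations and operations. With probability at least $1-\varepsilon$, it returns a matrix $\widehat\Sigma$ such that*
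$$
(1-\varepsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma .
$$

*Proof.* Given in Appendix A.2.

The error is relative in every direction, including those in which the clusters are exponentially thin.

### 2.3 The Clustering Step: Discriminant Analysis without Labels

Let $\Delta_{jk}=|\Sigma^{-1/2}(\mu_j-\mu_k)|$. The *error* of a rule $\hat z:\mathbb R^m\to\mathbb N$ is the minimum of $\Pr(\hat z(x)\ne\iota(Z))$ over injections $\iota:\{1,\dots,K\}\to\mathbb N$.

**Proposition 3.** *Assume (A1)–(A3), and let $\sigma$ and $\eta\le1/24$ satisfy $\Pr(|\xi|>\sigma)\le\eta$. Each of the following takes $P^{O(1)}$ observations and operations.*

*(i) One can compute an $r\times m$ matrix $W$ such that, with probability at least $1-\varepsilon$,*
$$
\|W\Sigma W^T-I_r\|\le\varepsilon,\qquad
\big|\,|W(\mu_j-\mu_k)|-\Delta_{jk}\big|\le\varepsilon\Delta_{jk}
$$
*for all pairs with $\pi_j,\pi_k\ge\varepsilon/K$ and $\Delta_{jk}\ge\varepsilon\sigma$.*

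*(ii) Given $\Delta$ with $\min_{j\ne k}\Delta_{jk}\ge\Delta\ge80\sqrt r\,\sigma$, one can compute a rule whose expected error is at most $12\eta+\varepsilon$.*

*Proof.* Given in Appendix A.3.

**Remark 1.** With known parameters, the nearest-center rule for two clusters at distance $\Delta$ has error $\Pr(\xi>\Delta/2)$. For collinear centers, which is the configuration of the Gaussian hardness results, the separation in (ii) thus matches that of this oracle up to constants.

### 2.4 Gaussian Noise and Cluster-Dependent Scales

Neither (A2) nor the independence of $R$ and $Z$ can be dropped from Proposition 2.

**Proposition 4.** *Let $m\ge2$ and $K\ge3$. In each setting below, there are two mixtures with at most $K$ collinear centers whose total variation distance is at most $Ce^{-c\sqrt K}$. Their scatter matrices are proportional to $I$ and to $\operatorname{diag}(1/2,1,\dots,1)$ respectively, and (A3) holds with $b=O(\sqrt K+\log m)$.*

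*(a) Both follow (1) with Gaussian noise.*

*(b) The first is a single Cauchy cluster. The second consists of Student clusters with two degrees of freedom, whose noise laws differ only by a scale factor.*

*In either setting, the guarantee of Proposition 2 with $\varepsilon=1/10$ requires $e^{\Omega(\sqrt K)}$ observations.*

*Proof.* Given in Appendix A.4.

Part (a) is a known phenomenon (Moitra and Valiant, 2010). We include it because one computation gives both parts.

### 2.5 Description of the Algorithm

The algorithm works with differences $y=x-x'$ of independent observations. For an invertible matrix $A$, let
$$
C(A)=E\,\frac{Ayy^TA^T}{|Ay|^2}.
$$
Let $w(z)=\prod_{j=1}^m\big(\sin(z_j/L)/(z_j/L)\big)^2$ be a window of width $L\ge1$. For a random vector $z$, put
$$
\Phi(t)=E\big[w(z)\cos(t^Tz)\big],\qquad H(t)=E\big[w(z)\cos(t^Tz)\,zz^T\big].
$$
All entries of these integrands are bounded by $L^2$. The matrix $H(t)$ replaces $Q(t)$ of Proposition 1. We write $\widehat C,\widehat\Phi,\widehat H$ for averages over fresh samples.

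The parameters $T$, $b_1$, $N$, $1/\gamma$, $1/h$, $L$ and the sample size are sufficiently large fixed powers of $P$, chosen in that order. We set $c_0=10^{-4}$, $\varepsilon_1=c_0\varepsilon/3$ and $p=2r+5$.

**Algorithm 1.**

*Preconditioning.* Start with $A=I$. While $\lambda_1(\widehat C(A))>7/(4m)$, take a top unit eigenvector $v$ and replace $A$ by $(I-vv^T/4)^{1/2}A$.

*Whitening.* Perform $T$ rounds of the following steps.

1. Draw $g\sim\mathcal N(0,I)$, and draw $\log\rho$ uniformly in $[-b_1,b_1]$. Use $z=\rho Ay$ in $\Phi$ and $H$.
2. Reject the draw unless $\widehat\Phi(g)\ge\gamma$ and $\lambda_p(\varsigma\widehat H(g))\ge\gamma$ for some sign $\varsigma$. Let the columns of $U$ be the top $p$ eigenvectors of $\varsigma\widehat H(g)$, scaled so that $\varsigma U^T\widehat H(g)U=I_p$. Define
$$
\widehat\Lambda(t)=\operatorname{med}\big(\varsigma U^T\widehat H(t)U\big)\,\widehat\Phi(g)/\widehat\Phi(t).
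$$
3. For each $v$ of the form $e_i$ or $e_i+e_{i'}$, consider the points $g+jhv$ with integer $0<|j|\le4K^4$. Keep the two with the largest $\widehat\Phi$. Interpolate $\widehat\Lambda$ at these two points and at $g$ by a parabola. By polarization, assemble the derivatives of the parabolas at $g$ into a gradient $d$ and a Hessian $D$.
4. Reject the draw unless $|g^Td|\ge\gamma$. Put $\Pi=I-gd^T/(g^Td)$, and let $\widehat S$ be the matrix
$$
\frac{\Pi^TD\,\Pi}{g^Td}+\frac{dd^T}{(g^Td)^2} \tag{2}
$$
divided by its operator norm.
5. Replace $A$ by $(\widehat S+2\varepsilon_1I)^{-1/2}A$.

A rejected draw is replaced by a new one. The algorithm declares failure after $T$ preconditioning steps or after $N$ rejections in one round.

*Output.* Return $(A^TA)^{-1}$, scaled to have trace $m$.

## 3 Examples

For compound-Gaussian noise, $\xi$ has the law of $\sqrt\tau\,\mathcal N(0,1)$, whatever $m$ is. This law is Gaussian only when the scale $\tau$ is constant. Every fixed non-constant scale law with $E|\log\tau|<\infty$ is therefore covered, with a constant $\delta$. This includes the Cauchy, Student and $K$-distributions.

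For noise close to Gaussian, the following bound is convenient.

**Proposition 5.** *If $E\xi^6\le M(E\xi^2)^3<\infty$, then (A2) holds with $\delta=c_M|\kappa|^3$, where $c_M>0$ depends only on $M$.*

*Proof.* Given in Appendix A.5.

- Uniform noise on a solid ellipsoid has $\kappa=-6/(m+4)$, and a constant radius gives $\kappa=-6/(m+2)$. Both are handled in polynomial time, so heavy tails are not needed.
- Take Gaussian parallel pancakes, and multiply the noise of each observation by $1$ or $1+\alpha$ according to a fair coin, where $\alpha\le1$. Then $\kappa$ is of order $\alpha^2$. Even an inverse-polynomial $\alpha$ makes the hard instances tractable.

## 4 Concluding Remarks

Under (A1) and (A3), the scatter matrix of a mixture with common elliptical noise can be learned in polynomial time, unless the noise is closer to Gaussian than every inverse polynomial. Separated clusters can then be recovered, although the generator is never estimated.

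The exponents are large and have not been optimized. We report no experiments, and make no claim about the iteration of Roizman et al. (2019) itself. It remains open whether (A1) can be removed, and whether an EM-type method enjoys the same guarantee.

## A Proofs

### A.1 Proof of Proposition 1

The Courant–Fischer theorem gives the following fact.

**(M)** *If $M$ is symmetric of size $p$, and $|v^TMv-\alpha|\le\epsilon$ for all unit vectors in a subspace of dimension greater than $p/2$, then $|\operatorname{med}(M)-\alpha|\le\epsilon$.*

Cumulants of independent vectors add, and $v^T\mu_Z$ is constant for $v\perp V$. For such $v$, we get $v^TC_xv=E\xi^2\,v^T\Sigma v$ and
$$
v^TQ(t)v=\tfrac{\kappa}{3}(E\xi^2)^2\big[(t^T\Sigma t)(v^T\Sigma v)+2(v^T\Sigma t)^2\big].
$$
If also $v\perp\Sigma t$, the ratio of the two forms is $\kappa E\xi^2\,t^T\Sigma t/3$. These vectors form a subspace of dimension at least $m-r-1>m/2$, so (M) applies. ∎

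### A.2 Proof of Proposition 2

We write $\mathrm{poly}$ for a fixed power of $P$, which may change from line to line. **Its exponent never depends on the choice of $h$ or $L$.** "With high probability" means with failure probability below any prescribed inverse power of $P$.

The algorithm estimates polynomially many expectations of polynomially bounded functions. By Hoeffding's inequality, we may assume that all these estimates have any prescribed inverse-polynomial accuracy.

The difference of two independent spherical vectors is spherical. Hence
$$
y=a+\widetilde R\,\Sigma^{1/2}u,\qquad a=\mu_Z-\mu_{Z'}\in V,
$$
with $a$, $\widetilde R>0$ and $u$ independent. Its characteristic function is
$$
F_0(t)\,\psi(t^T\Sigma t),\qquad F_0(t)=\Big|\sum_k\pi_ke^{it^T\mu_k}\Big|^2,\quad \psi(q)=\chi(\sqrt q)^2. \tag{3}
$$
Both factors lie in $[0,1]$. Put $\ell=\log\psi$ wherever $\psi>0$, and $\Omega(s)=E\cos(su_1)$.

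#### The radial function

**Lemma 1.** *For $s,q>0$ and $1\le j\le4$, we have $|\Omega(s)|\le\mathrm{poly}/s$ and $|q^j\psi^{(j)}(q)|\le\mathrm{poly}$.*

*Proof.* The density of $u_1$ is $f_m(x)=c_m(1-x^2)^{(m-3)/2}$ on $[-1,1]$, with $c_m\le\sqrt m$. Integration by parts produces no boundary terms, since $m\ge72$. It gives
$$
|s\,\Omega(s)|\le\int|f_m'|,\qquad |s^j\Omega^{(j)}(s)|\le\int|(x^jf_m)^{(j)}|.
$$
These integrals are at most $m^{O(1)}$. Now differentiate $\psi(q)=E\,\Omega(\widetilde R\sqrt q)$ under the expectation. ∎

For Gaussian noise, $\ell$ is linear. The next lemma finds a scale at which it is measurably curved.

**Lemma 2.** *There is $q_0$ with $|\log q_0|\le\mathrm{poly}$ such that $\psi(q)$, $|q\ell'(q)|$ and $|q^2\ell''(q)|$ are all at least $1/\mathrm{poly}$ whenever $|q/q_0-1|\le1/\mathrm{poly}$.*

*Proof.* Let $\theta=c\delta^2$, with $c$ a small absolute constant. Markov's inequality gives $\Pr(|\log R|>8b/\theta)\le\theta/8$. We have $\chi(s)=E\,\Omega(sR)$ and $1-\Omega(s)\le s^2$. Together with Lemma 1, this gives $b_0=\mathrm{poly}$ such that
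$$
\psi(e^x)\ge1-\theta\ \text{ for }x\le1-b_0,\qquad \psi(e^x)<\theta\ \text{ for }x\ge b_0 .
$$
Put $f(x)=-\ell(e^x)\ge0$ and $\nu=\theta/(2b_0)$. At $q=e^x$, we have $f'=-q\ell'$ and $f''-f'=-q^2\ell''$.

It suffices to find one $x\in[-b_0,b_0]$ with $\psi(e^x)\ge\theta$, $|f'(x)|\ge\nu$ and $|f''(x)-f'(x)|\ge\nu^2$. Lemma 1 then extends these bounds, halved, to an inverse-polynomial neighborhood.

Suppose that there is no such point. Then, on $[-b_0,b_0]$,
$$
\psi(e^x)\ge\theta\ \text{ and }\ |f'(x)|\ge\nu\quad\Longrightarrow\quad |f''(x)/f'(x)-1|<\nu. \tag{4}
$$
Thus, once $|f'|$ reaches $\nu$, it increases for as long as $\psi\ge\theta$.

If $f'\le-\nu$ at a point where $\psi\ge\theta$, then $\psi(e^x)$ increases until $x=b_0$, which is impossible. So $f'>-\nu$ wherever $\psi\ge\theta$ in this interval. Let $x_1$ be the first point with $\psi(e^{x_1})=\theta$. It follows that
$$
\psi(e^x)\le\theta e^{2b_0\nu}\le2\theta\qquad(x\ge x_1). \tag{5}
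$$

Let $x_0$ be the first point of $[-b_0,x_1]$ with $f'\ge\nu$. It exists because $f$ increases by more than $2b_0\nu=\theta$ on that interval. We have $f\le3\theta$ on $(-\infty,x_0]$.

Also $f'(x_0)\le2\theta$. Indeed, either $f'(x_0)=\nu$ or $x_0=-b_0$. In the latter case, $f'$ increases on $[-b_0,1-b_0]$, where $0\le f\le2\theta$.

Put $\sigma^2=f'(x_0)e^{-x_0}$. Integrating (4) gives $f'(x)=\sigma^2e^x(1+O(\theta))$ on $[x_0,x_1]$. Consequently
$$
f(x)=\sigma^2e^x(1+O(\theta))+O(\theta)\qquad(x\le x_1).
$$
Therefore $\psi(q)=e^{-\sigma^2q}+O(\theta)$ for $q\le e^{x_1}$. The exponential is $O(\theta)$ at the endpoint, so (5) extends this estimate to all $q$.

With $G(s)=e^{-\sigma^2s^2/2}$, we obtain $\big||\chi|-G\big|=O(\sqrt\theta)$ uniformly. If $\chi(s)<0$ for some $s>0$, then $\chi$ has a zero in $(0,s)$, so $G(s)=O(\sqrt\theta)$. Hence $\sup|\chi-G|=O(\sqrt\theta)$. For small $c$, this contradicts (A2). ∎

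#### Preconditioning

Call a positive definite matrix $S$ *flat* if $\lambda_{\lceil m/8\rceil}(S)\ge c_0\|S\|$.

**Lemma 3.** *Preconditioning stops after $O(m(b+\log m))$ steps, and $A\Sigma A^T$ is then flat.*

*Proof.* Take $\|\widehat C-C\|\le1/(4m)$, and consider Tyler's objective
$$
J(A)=m\,E\log|Ay|^2-\log\det(A^TA).
$$
At each step $v^TC(A)v\ge3/(2m)$, so $J$ changes by at most $-3/8+\log(4/3)<-0.08$. By (A3), $J(I)\le O(m(b+\log m))$.

If $v$ is a top right singular vector of $A$, then $J(A)\ge m\,E\log(v^Ty)^2$. Condition on everything except the direction of the noise in $x$. Then $v^Ty$ is distributed as a constant plus $R(v^T\Sigma v)^{1/2}u_1$. The density of $u_1$ is at most $\sqrt m$, so $E\log|c+u_1|\ge-1-\log(2\sqrt m)$ for every $c$. Thus $J(A)\ge-O(m(b+\log m))$, which bounds the number of steps.

At termination, $C(A)\preceq(2/m)I$. Write $S=A\Sigma A^T$, $z=Ay$ and $\lambda=\lambda_{\lceil m/8\rceil}(S)$. The sum of $AV$ and the span of the top $\lceil m/8\rceil$ eigenvectors of $S$ has dimension at most $m/4$. The expected share of $|z|^2$ in this subspace is at most $1/2$. The orthogonal component of $z$ has squared norm at most $\lambda\widetilde R^2$. Markov's inequality gives $|z|^2\le4\lambda\widetilde R^2$ with probability at least $1/3$.

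Now let $v$ be a top unit eigenvector of $S$. With probability at least $5/6$, we have $(v^Tz)^2\le12|z|^2/m$. Therefore
$$
\frac16\le\Pr\Big(|v^Tz|\le\widetilde R\sqrt{48\lambda/m}\Big)\le2\sqrt{48\lambda/\|S\|}.
$$
The upper bound uses the density of $u_1$, conditionally on $a$ and $\widetilde R$. Hence $\lambda/\|S\|\ge1/6912\ge c_0$. ∎

#### Finding a useful frequency

Consider a whitening round in which $S_0=A\Sigma A^T$ is flat and $\big|\log\|S_0\|\big|\le\mathrm{poly}$. Put $S_1=S_0/\|S_0\|$.

For a given draw, we now write $a$ and $V$ for their images under $\rho A$, and $F_0$ for the characteristic function of this $a$. Set
$$
S=\rho^2S_0,\qquad q(t)=t^TSt,\qquad F(t)=E\big[w(a)\cos(t^Ta)\big].
$$
Let $\zeta$ be the sum of two independent uniform vectors in $[-1/L,1/L]^m$. Its characteristic function is $w$, so $F(t)=E\,F_0(t+\zeta)\in[0,1]$.

**Lemma 4.** *With probability at least $1/\mathrm{poly}$, a draw satisfies $F(g)\ge1/(2K)$ and has $q(g)$ in the interval of Lemma 2.*

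*Proof.* Fix $\rho$. Since $w\ge0$ and $w(0)=1$,
$$
E_gF(g)=E\big[w(a)e^{-|a|^2/2}\big]\ge\sum_k\pi_k^2\ge\frac1K .
$$
So $F(g)\ge1/(2K)$ with probability at least $1/(2K)$. We now adjust $q(g)$ without changing $F(g)$.

Let $\mathcal E$ be the intersection of $V^\perp$ with the span of the top $\lceil m/8\rceil$ eigenvectors of $S_1$. Its dimension $m'$ is at least $m/16$. Write $g=g'+s\omega$, with $g'\perp\mathcal E$ and $\omega$ a unit vector of $\mathcal E$. These variables are independent, $s$ has the chi distribution with $m'$ degrees of freedom, and $F(g)=F(g')$.

Define
$$
n(x)=\big|S_1^{1/2}\big(g'+(\sqrt{m'}+x)\omega\big)\big|,\qquad M=E|S_1^{1/2}g|\le4\sqrt{m'} .
$$
The function $n$ is 1-Lipschitz. Apply Gaussian concentration to $|S_1^{1/2}g|$, to $s$, and to $\omega^TS_1g'$ given $\omega$. For $l=C\sqrt{\log(4K)}\ge1$, the event
$$
F(g')\ge\frac1{2K},\qquad |n(0)-M|\le l,\qquad|\omega^TS_1g'|\le l
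$$
has probability at least $1/(4K)$. It is independent of $s$.

On this event, flatness gives, for $x\ge0$,
$$
n(x)^2-n(0)^2\ge c_0\big(2\sqrt{m'}\,x+x^2\big)-2lx .
$$
Moreover $(M+3l)^2-n(0)^2\le8Ml+9l^2$. Thus $n(C_1l)\ge M+3l$ for a large absolute constant $C_1$. Every value $n_*\in[M+l,M+3l]$ is therefore attained by $n$ on $[0,C_1l]$.

The density of $s$ at $\sqrt{m'}$ is bounded below by an absolute constant. Its logarithmic derivative at $\sqrt{m'}+x$ is at least $-2x-1$ for $x\ge0$. So this density is at least $(4K)^{-O(1)}$ for $0\le x\le C_1l+1$. For $0<\epsilon\le1$, it follows that
$$
\Pr\Big(F(g)\ge\tfrac1{2K},\ \big||S_1^{1/2}g|-n_*\big|\le\epsilon\Big)\ge\epsilon\,(4K)^{-O(1)} .
$$

Finally, take $n_*=\rho^{-1}(q_0/\|S_0\|)^{1/2}$. For a large enough $b_1$, it lies in $[M+l,M+3l]$ with probability at least $1/\mathrm{poly}$ over $\rho$. Since $q(g)/q_0=|S_1^{1/2}g|^2/n_*^2$ and $n_*\ge1$, choosing $\epsilon=1/\mathrm{poly}$ concludes the proof. ∎

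We can thus choose $N$, and then $\Gamma=\mathrm{poly}$, so that two properties hold with high probability. First, all $N$ draws of the round are *regular*:
$$
|g|^2\le\Gamma,\qquad q(g)\ge\|S\|/\Gamma .
$$
Here we use that $q(g)/\|S\|$ is at least the square of a standard Gaussian variable. Second, at least one draw is *good*: at $q=q(g)$,
$$
\min\big\{F(g),\ \psi(q),\ |q\ell'(q)|,\ |q^2\ell''(q)|\big\}\ge1/\Gamma .
$$

#### Removing the centers

Put $\beta(t)=-2F(t)\psi'(q(t))$.

**Lemma 5.** *Consider a regular draw, and let $|t-g|\le1/(4\Gamma)$ and $L\ge8\sqrt m\,\Gamma$. For every unit vector $v$ orthogonal to $V$ and to $St$,*
$$
|\Phi(t)-F(t)\psi(q(t))|\le\frac{\mathrm{poly}}L,\qquad
|v^TH(t)v-\beta(t)\,v^TSv|\le\frac{\mathrm{poly}}L. \tag{6}
$$

*Proof.* On the ball of radius $1/(2\Gamma)$ around $g$, we have $\|S\|/q\le4\Gamma$. The derivatives of $\log q$ of orders one to four are therefore bounded by $\mathrm{poly}$ there. By Lemma 1, so are those of $\Psi=\psi\circ q$. This ball contains $t+\zeta$, because $|\zeta|\le2\sqrt m/L$.

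By (3), $\Phi(t)=E[F_0(t+\zeta)\Psi(t+\zeta)]$. We have $H=-\nabla^2\Phi$, and $F_0$ is constant in the direction $v$. Hence
$$
v^TH(t)v=-E\big[F_0(t+\zeta)\,\partial_v^2\Psi(t+\zeta)\big].
$$
Replacing $\Psi(t+\zeta)$ and $\partial_v^2\Psi(t+\zeta)$ by their values at $t$ costs $\mathrm{poly}/L$. Finally, $\partial_v^2\Psi(t)=2\psi'(q(t))\,v^TSv$, since $v\perp St$. ∎

We choose $L$ and the sample size so that (6) holds for $\widehat\Phi$ and $\widehat H$, with errors at most $h^3$, at all points used.

The factor $F$ may oscillate rapidly, so it need not stay large near $g$. The next lemma supplies enough points where it is large. It is a discrete form of the Nikolskii-type inequalities for exponential sums (see Borwein and Erdélyi, 2000).

**Lemma 6.** *If $f(j)=\sum_{k=1}^nc_ke^{i\omega_kj}$, then $|f(j)|\ge|f(0)|/\sqrt{2n}$ for some integer $0<|j|<2n$.*

*Proof.* Restrict all sums with these frequencies to $\{1,\dots,2n\}$. They form a subspace of $\mathbb C^{2n}$ of dimension at most $n$. Its orthogonal projection has a diagonal entry at most $1/2$, say at $j_0$. Every element $\tilde f$ of the subspace then satisfies $|\tilde f(j_0)|^2\le\frac12\sum_j|\tilde f(j)|^2$. Equivalently, $|\tilde f(j_0)|^2\le\sum_{j\ne j_0}|\tilde f(j)|^2$. Apply this to $\tilde f=f(\cdot-j_0)$. ∎

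**Lemma 7.** *For a suitable $\gamma=1/\mathrm{poly}$ and a small enough inverse-polynomial $h$, every good regular draw is accepted. Every accepted regular draw satisfies $\|\widehat S-S_1\|\le\mathrm{poly}\cdot h$.*

*Proof.* Fix any $\gamma=1/\mathrm{poly}$, and consider a regular draw that passes step 2.

By (6), both $F(g)$ and $\psi(q(g))$ are at least $\gamma/2$. The range of $U$ contains a unit vector orthogonal to $V$ and $Sg$, so $|\beta(g)|\,\|S\|\ge\gamma/2$. Regularity then gives $|q\psi'(q)|\ge\gamma/(4\Gamma)$ at $q=q(g)$.

By Lemma 1, there is a ball of radius $1/\mathrm{poly}$ around $g$ on which $\psi(q(t))\ge\gamma/4$ and $|\beta(t)/\beta(g)|\le\mathrm{poly}$. On this ball, the function
$$
\Lambda(t)=\frac{\ell'(q(t))}{\ell'(q(g))}
$$
and its first three derivatives are bounded by $\mathrm{poly}$. We take $h$ small enough for the ball to contain all points of step 3.

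*Values of $\Lambda$.* The vectors $v\in\mathbb R^p$ with $Uv$ orthogonal to $V$, $Sg$ and $St$ form a subspace of dimension at least $p-r-2>p/2$. For a unit vector in it, (6) and $\|U\|^2\le1/\gamma$ give
$$
1=\varsigma\beta(g)\,v^TU^TSUv+O(h^3/\gamma),
$$
$$
\varsigma\,v^TU^T\widehat H(t)Uv=\varsigma\beta(t)\,v^TU^TSUv+O(h^3/\gamma).
$$
By (M), the median in step 2 is within $\mathrm{poly}\cdot h^3$ of $\beta(t)/\beta(g)$. The unknown factor $F$ now cancels:
$$
\frac{\beta(t)}{\beta(g)}\cdot\frac{F(g)\psi(q(g))}{F(t)\psi(q(t))}=\Lambda(t).
$$
Thus $|\widehat\Lambda(t)-\Lambda(t)|\le\mathrm{poly}\cdot h^3$ whenever $\widehat\Phi(t)\ge1/\mathrm{poly}$.

*Derivatives of $\Lambda$.* On each line of step 3, the sequence $j\mapsto F(g+jhv)$ is a sum of $K^2$ exponentials. Apply Lemma 6 to it, and again to its restriction to multiples of $2K^2$. This gives two distinct integers $0<|j|\le4K^4$ at which $F\ge F(g)/(2K)$. The two selected points therefore have $\widehat\Phi\ge1/\mathrm{poly}$.

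At the three nodes, $\widehat\Lambda$ is within $\mathrm{poly}\cdot h^3$ of the second-order Taylor polynomial of $\Lambda$. Interpolation amplifies this error by at most $\mathrm{poly}/h^2$ in the coefficients. Hence $d$ and $D$ are within $\mathrm{poly}\cdot h$ of $\nabla\Lambda(g)$ and $\nabla^2\Lambda(g)$.

*Recovering $S$.* Put $q=q(g)$ and $\alpha=2\ell''(q)/\ell'(q)$. For some scalar $\alpha'$,
$$
\nabla\Lambda(g)=\alpha Sg,\qquad\nabla^2\Lambda(g)=\alpha S+\alpha'Sgg^TS .
$$
With these exact values, $g^Td=\alpha q$ and $g^TS\Pi=0$. Expression (2) then equals
$$
\frac1q\Big(S-\frac{Sgg^TS}q\Big)+\frac{Sgg^TS}{q^2}=\frac Sq .
$$
If the draw passes step 4, the exact and estimated values of $|g^Td|$ are at least $\gamma/2$. So the computed expression is within $\mathrm{poly}\cdot h$ of $S/q$. Since $\|S/q\|\ge1/\Gamma$, normalization gives $\|\widehat S-S_1\|\le\mathrm{poly}\cdot h$.

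*Acceptance.* Consider a good regular draw. First, $F(g)\psi(q)\ge\Gamma^{-2}$. Next, intersect the span of the top $\lceil m/8\rceil$ eigenvectors of $S$ with $V^\perp\cap(Sg)^\perp$. By (A1), the dimension is at least $m/8-r-1\ge p$. Every unit vector $v$ in this intersection has $|\beta(g)|\,v^TSv\ge2c_0\Gamma^{-4}$. Finally, Lemma 1 gives
$$
|g^T\nabla\Lambda(g)|=\frac{2|q^2\ell''(q)|}{|q\ell'(q)|}\ge\frac1{\mathrm{poly}}.
$$
None of these three bounds involves $\gamma$. If $\gamma$ is below half of each, the draw passes steps 2 and 4. ∎

#### Conclusion

Choose $h$ so that $\|\widehat S-S_1\|\le\varepsilon_1$. Then
$$
S_1\preceq\widehat S+2\varepsilon_1I\preceq S_1+c_0\varepsilon I .
$$
After step 5, the new scatter matrix divided by $\|S_0\|$ has the same eigenvalues as $S_1^{1/2}(\widehat S+2\varepsilon_1I)^{-1}S_1^{1/2}$. Its $j$-th eigenvalue therefore lies between $\lambda_j(S_1)/(\lambda_j(S_1)+c_0\varepsilon)$ and $1$.

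The new matrix is thus flat, and its norm has changed by a factor between $1/2$ and $1$. So the hypotheses of the next round hold, with $b_1$ chosen after $T$. The condition numbers satisfy
$$
\operatorname{cond}_{\rm new}\le1+c_0\varepsilon\operatorname{cond}_{\rm old}.
$$
By Lemma 3 and (A3), the initial condition number is $e^{O(m(b+\log m))}$. After $T$ rounds it is at most $1+\varepsilon$. Normalizing the trace gives $(1+\varepsilon)^{-1}\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma$.

A union bound over the rounds and the estimates makes the failure probability at most $\varepsilon$. All parameters are fixed powers of $P$ and are the same in every round, so the total cost is $P^{O(1)}$. ∎

### A.3 Proof of Proposition 3

Let $\xi^{(j)}$ consist of the first $j$ coordinates of $Ru$. For a uniform unit vector in $\mathbb R^j$, the Paley–Zygmund inequality shows that the squared first coordinate is at least $1/(4j)$ with probability at least $3/16$. Therefore
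$$
\Pr\big(|\xi^{(j)}|>2\sqrt j\,\sigma\big)\le6\eta . \tag{7}
$$
In particular, $\widetilde R\le4\sqrt m\,\sigma$ with probability at least $1/2$.

**(i)** We use a spatial-sign version of the projection of Vempala and Wang (2004). Run Algorithm 1 with accuracy $\varepsilon'=P^{-C}$, and put $A=\widehat\Sigma^{-1/2}$. By the polar decomposition, $A=(I+E_0)A_0$, where $\|E_0\|=O(\varepsilon')$ and $A_0\Sigma A_0^T=I$. We can thus compute $\widehat C$ with $\|\widehat C-C(A_0)\|=O(\varepsilon')$.

The vector $A_0y$ has the law of $a+\widetilde Ru$, where now $a=A_0(\mu_Z-\mu_{Z'})$. Condition on $a\ne0$ and $\widetilde R$, and put $e=a/|a|$ and $s=|a|/\widetilde R$. The expected squared sine of the angle between $a+\widetilde Ru$ and $e$ is
$$
E\,\frac{1-u_1^2}{1+2su_1+s^2}=\Big(1-\frac1m\Big)G(s),\qquad G(s)=E\,|e_1+su'|^{-2},
$$
where $u'$ is uniform on the unit sphere of $\mathbb R^{m+2}$. By rotational symmetry around $e$, the conditional contribution to $C(A_0)$ is
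$$
\frac{G(s)}m\,I+(1-G(s))\,ee^T .
$$
For $a=0$, the contribution is $I/m$.

In $\mathbb R^{m+2}$, the function $|x|^{-2}$ is superharmonic, with Laplacian $-2(m-2)|x|^{-4}$. Its spherical mean $G$ is therefore nonincreasing, with $G(0)=1$. For $s\le1/2$, the derivative $G'(s)$ equals $s/(m+2)$ times the mean of this Laplacian over the ball of center $e_1$ and radius $s$. Hence $1-G(s)\ge c\min(s^2,1)$.

It follows that $C(A_0)=\alpha I+M$ for a scalar $\alpha$ and a matrix $M\succeq0$ of rank at most $r$. For each pair in the statement, $s\ge\varepsilon/(4\sqrt m)$ with conditional probability at least $1/2$. Its direction $e$ thus satisfies $M\succeq ee^T/\mathrm{poly}$, with an exponent independent of $\varepsilon'$.

Let the columns of $U_r$ be the top $r$ orthonormal eigenvectors of $\widehat C$. For every unit vector $v$ orthogonal to them, Weyl's inequality gives $v^TMv=O(\varepsilon')$. Hence $(v^Te)^2\le\mathrm{poly}\cdot\varepsilon'$. For large $C$, the matrix $W=U_r^TA$ has both required properties.

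**(ii)** We use random pivots, as in Ailon et al. (2008). Let $\varrho=\Delta/20$, and draw $n=\lceil K/\varepsilon\rceil$ fresh observations $x_1,\dots,x_n$. Label $x$ by the first $i$ with $|W(x-x_i)|\le2\varrho$, or by $0$ if there is none.

Assume that (i) succeeded. Call a cluster *heavy* if $\pi_k\ge\varepsilon/K$. Call an observation *typical* if its cluster is heavy and $|W(x-\mu_Z)|\le\varrho$. Since $\varrho\ge4\sqrt r\,\sigma$, (7) shows that an observation is atypical with probability at most $6\eta+\varepsilon$.

For heavy $k$, the balls $B_k$ of center $W\mu_k$ and radius $3\varrho$ are disjoint. Let $i_k$ be the first pivot whose image lies in $B_k$. If this pivot is typical, it belongs to cluster $k$, and every typical point of that cluster receives label $i_k$. These labels are distinct.

Let $t_k$ be the probability of a typical observation from cluster $k$. Let $t_k'$ be the probability of an atypical observation with image in $B_k$. The expected mass of typical points whose pivot is atypical or missing is at most
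$$
\sum_k\frac{t_kt_k'}{t_k+t_k'}+\sum_kt_k(1-t_k)^n\le6\eta+\varepsilon+\frac Kn .
$$
Adding the atypical points and the failure probability of (i) gives an expected error of at most $12\eta+4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

### A.4 Proof of Proposition 4

In case (a), let $\tau=1$. In case (b), let $\tau$ have density proportional to $\tau^{-3/2}e^{-1/(2\tau)}$. The first model is $\sqrt\tau\,\mathcal N(0,I)$, which is Gaussian or Cauchy respectively.

Write $\varphi_v$ for the $\mathcal N(0,v)$ density, and define
$$
G_s(x_1,\tau)=\varphi_{\tau/2}(x_1-\sinh s)\,\varphi_{\tau/2}(\sinh s)\cosh s .
$$
Then $\int G_s\,ds=\varphi_\tau(x_1)$. This is the density of $(x_1,\tau)$ in the first model, with respect to the product of Lebesgue measure and the law of $\tau$.

Let $n=\lfloor(K-1)/2\rfloor$ and $h=n^{-1/2}$. In the second model, $(x_1,\tau)$ has density proportional to $h\sum_{|k|\le n}G_{kh}$. Given $(x_1,\tau)$, the other coordinates are independent $\mathcal N(0,\tau)$ in both models.

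The second model is a mixture with centers $\sinh(kh)e_1$ and scatter proportional to $\operatorname{diag}(1/2,1,\dots,1)$. In case (b), the scale in cluster $k$ has density proportional to
$$
\tau^{-2}\exp\big(-(\tfrac12+\sinh^2kh)/\tau\big).
$$
So each cluster is Student with two degrees of freedom. The bound on $b$ follows from $|kh|\le\sqrt n$.

For $|\theta|\le1/4$, write $\sinh(s+i\theta)=a_1+ia_2$. Then $2a_2^2-a_1^2\le\frac12-\frac38\cosh^2s$. Integrating first in $x_1$ and then in $\tau$ gives, in both cases,
$$
\|G_{s+i\theta}\|_1\le\cosh s\;E\Big[(\pi\tau)^{-1/2}e^{(2a_2^2-a_1^2)/\tau}\Big]\le\frac C{\cosh s}.
$$

We use the following result (Trefethen and Weideman, 2014, Theorem 5.1). Suppose that $f$ is analytic in $|\operatorname{Im}s|<a$, tends uniformly to zero at infinity there, and satisfies $\int|f|\le M$ on every horizontal line of that strip. Then
$$
\Big|h\sum_{k\in\mathbb Z}f(kh)-\int f\Big|\le\frac{2M}{e^{2\pi a/h}-1}.
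$$
Apply it, with $a=1/4$, to the integral of $G_s$ against an arbitrary function bounded by one. Discarding the terms with $|k|>n$, we obtain
$$
\Big\|h\sum_{|k|\le n}G_{kh}-\int G_s\,ds\Big\|_1\le Ce^{-\pi/(2h)}+Ce^{-nh}\le C'e^{-\sqrt n}.
$$
Normalization at most doubles this error, which proves the total variation bound.

The ratio of the first two diagonal entries of the scatter matrix is $1$ in one model and $1/2$ in the other. No matrix is within relative error $1/10$ of both. A successful estimator therefore distinguishes the two models, which needs $e^{\Omega(\sqrt K)}$ observations. ∎

### A.5 Proof of Proposition 5

Rescale so that $E\xi^2=1$. Every centered Gaussian characteristic function $G$ satisfies $G(\sqrt2s)=G(s)^2$. Hence
$$
3\sup|\chi-G|\ge|\chi(\sqrt2s)-\chi(s)^2|=\Big|\frac{\kappa s^4}{12}+O_M(s^6)\Big|\qquad(|s|\le1).
$$
Take $s^2$ to be a small multiple of $|\kappa|$, depending only on $M$. ∎
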